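\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{remark}{Remark}
\newcommand{\cond}{\operatorname{cond}}

\title{\sc Limits of Block Triangular Sweeps for the Legendre Stochastic Galerkin Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much block triangular sweeps of mean solves can gain over block diagonal preconditioning. The setting is the total degree stochastic Galerkin discretization of a uniformly elliptic diffusion problem whose coefficient is affine in independent uniform random variables. Let $\kappa_p$ be the worst-case condition number of the mean-based preconditioner for a given contrast and degree $p$. A forward and a backward sweep with reweighted coupling blocks give a condition number of at most $\frac43\sqrt{\kappa_p+1}$, for every mesh and any number of variables. This order is optimal in the worst case. No choice of scalar weights or ordering in such a symmetric factorization gets below $\frac14\sqrt{\kappa_p}$. With two or more variables and the degree ordering, arbitrary diagonal blocks do not improve the order for the original or the reweighted coupling. Forward sweeps alone gain at most a factor of two in the rate. Over all meshes and degrees, and in the mean-weighted residual norm, the worst-case convergence factor of GMRes with the block Gauss-Seidel preconditioner equals the classical factor of the mean-based conjugate gradient method for general loads, and its square for deterministic loads.
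\end{abstract}

\section{Introduction}

Diffusion equations with a random coefficient are a basic model for flow and heat conduction in media whose properties are known only statistically. The stochastic Galerkin method \cite{GS} expands the solution in orthogonal polynomials of the random variables and determines all terms of the expansion from one coupled linear system. Good solvers exist for a single deterministic problem, so it is natural to build preconditioners for the coupled system from them. The usual building block is a \emph{mean solve}, that is, a solve with the stiffness matrix of the mean coefficient.

Many preconditioners of this kind have been proposed; see \cite{RV} for a comparison. The block diagonal, or mean-based, preconditioner uses one mean solve per polynomial. Its condition number has a bound independent of the mesh size $h$, the number $m$ of variables and the degree $p$ \cite{PE, KP}, but this bound is the contrast $\kappa$ of the coefficient. The Kronecker product preconditioner \cite{U}, the hierarchical Schur complement and Gauss-Seidel preconditioners \cite{SGP, SG}, and the Gauss-Seidel versions of truncation preconditioners \cite{BLY} lower the iteration counts in practice. To our knowledge, none of them has been shown to lower the order of growth in $\kappa$.

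Zheng, Lin and Xu \cite{ZLX} introduced a nonsymmetric block triangular preconditioner that separates the polynomials of degree $p$ from those of lower degree. They used it with the generalized minimal residual (GMRes) and generalized preconditioned conjugate gradient (GPCG) methods, and observed an advantage over the mean-based conjugate gradient (CG) method for large variance. They gave an explicit lower eigenvalue bound for $p=1$ and cautioned that eigenvalues do not determine the behavior of GMRes. Eigenvalue bounds for every $p$ follow from later estimates for the two-level splitting \cite{P, KP}, and Krylov methods with $2\times2$ block preconditioners are analyzed in \cite{SSR}. However, the leading block of this preconditioner is itself a coupled Galerkin system. If the splitting is repeated until only deterministic problems remain, the preconditioner becomes a sweep through the degrees. We ask how much of the advantage for large variance such sweeps can keep.

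In this work, we answer the question for uniformly elliptic affine coefficients with independent uniform variables. Let $\kappa_p$ be the worst-case condition number of the mean-based preconditioner, which is of order $\min(\kappa,p^2)$. We construct a symmetric pair of sweeps whose condition number is at most $\frac43\sqrt{\kappa_p+1}$ for all $h$ and $m$ (Theorem \ref{thm:upper}). At two mean solves per polynomial, it lowers the bound on the CG iteration count from order $\kappa_p^{1/2}$ to order $\kappa_p^{1/4}$. We show that the worst-case order $\sqrt{\kappa_p}$ cannot be improved by other scalar weights or orderings (Theorem \ref{thm:affine}), nor, for $m\ge2$, by other diagonal blocks (Theorem \ref{thm:pivots}). Ordinary symmetric overrelaxation (SSOR), with a parameter independent of $p$, misses this order by at least a logarithmic factor (Theorem \ref{thm:ssor}). For forward sweeps alone we find the exact worst-case convergence factor over all $h$, $m$ and $p$, in a weighted residual norm. It is $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for general loads and $\rho^2$ for deterministic loads (Theorems \ref{thm:gmres}, \ref{thm:general} and \ref{thm:deterministic}).

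Several of the ideas we use are classical. Square root improvements are known for SSOR and modified incomplete factorizations of finite difference matrices \cite{Y, A, G}, and our weights adapt the row sum principle of those methods. The usual hypotheses fail here, since the coupling blocks are indefinite and the Legendre recurrence coefficients exceed $1/2$. The reduction to pointwise inequalities follows \cite{KP}. Locally supported test functions are used to locate eigenvalues in \cite{GMNS}. Our GMRes bound adapts the positivity argument for Faber polynomials in \cite{B}. The nonnormality of Gauss-Seidel matrices is discussed in \cite{TE}, the factor of two for red-black orderings in \cite{HLY}, and the limited propagation of information in Krylov methods in \cite{R}.

Section \ref{sec:model} fixes the model problem, and Section \ref{sec:structure} collects the matrix structures that we need. The preconditioners are defined in Section \ref{sec:prec}. Upper bounds are proved in Section \ref{sec:conv} and lower bounds in Section \ref{sec:lower}.

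\section{Model problem and discretization}
\label{sec:model}

On a bounded polyhedral domain $D\subset\mathbb{R}^d$, let $u$ solve
\begin{equation*}
-\nabla\cdot(a(x,\xi)\nabla u(x,\xi))=f(x,\xi)\;\text{ in } D,\qquad u=0\;\text{ on }\partial D.
\end{equation*}
The load is called \emph{deterministic} if $f$ does not depend on $\xi$.

\subsection{Random coefficient}
The variables $\xi_1,\dots,\xi_m$ are independent and uniform on $[-1,1]$. The mean $\bar a$ is bounded above and below by positive constants. Given $0<\theta<1$, we call the coefficient \emph{admissible} if
\begin{equation}
a(x,\xi)=\bar a(x)+\sum_{k=1}^m a_k(x)\xi_k,\qquad \sum_{k=1}^m|a_k(x)|\le\theta\,\bar a(x).
\label{admissible}
\end{equation}
Every uniformly elliptic coefficient of this affine form is admissible for some $\theta$. The contrast and the associated convergence factor are
\begin{equation*}
\kappa=\frac{1+\theta}{1-\theta},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\quad \rho+\frac1\rho=\frac2\theta .
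\end{equation*}

\subsection{Galerkin discretization}
The orthonormal Legendre polynomials satisfy $\psi_n(1)=\sqrt{2n+1}$ and, with $\beta_0=0$,
\begin{equation*}
\xi\psi_n=\beta_{n+1}\psi_{n+1}+\beta_n\psi_{n-1},\qquad \beta_n=\frac{n}{\sqrt{4n^2-1}}>\frac12\quad(n\ge1).
\end{equation*}
For a multi-index $\alpha$, put $\psi_\alpha=\prod_k\psi_{\alpha_k}(\xi_k)$ and $|\alpha|=\sum_k\alpha_k$. The $k$th unit multi-index is $e_k$. Let $X_h\subset H_0^1(D)$ be a finite element space with nodal basis $\phi_1,\dots,\phi_{N_x}$, and let $p\ge1$. The Galerkin solution $\sum_{|\alpha|\le p}u_\alpha(x)\psi_\alpha(\xi)$, with $u_\alpha\in X_h$, is determined by a symmetric positive definite (SPD) system $AU=F$. The block $U_\alpha$ holds the nodal values of $u_\alpha$, and we call $|\alpha|$ its degree. For a deterministic load, $F$ is supported in degree zero.

\section{Matrix structures}
\label{sec:structure}

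We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm. Inequalities between symmetric matrices refer to their quadratic forms. For SPD matrices, $\cond(B^{-1}A)$ is the ratio of the extreme eigenvalues.

\subsection{Tensor product and hierarchical structure}
Put $a_0=\bar a$ and $K_k(r,s)=\int_Da_k\nabla\phi_r\cdot\nabla\phi_s\,\mathrm{d}x$. Let $S_k$ be the matrix whose only nonzero entries are $S_k(\alpha+e_k,\alpha)=\beta_{\alpha_k+1}$ for $|\alpha|<p$, and let $G_k=S_k+S_k^T$. Then
\begin{equation*}
A=B_D+L+L^T,\qquad B_D=I\otimes K_0,\qquad L=\sum_{k=1}^mS_k\otimes K_k .
\end{equation*}
The matrix $L$ raises the degree by one, so $A$ is block tridiagonal when the unknowns are grouped by degree. We use the norms
\begin{equation*}
\|U\|_A^2=U^TAU,\qquad \|U\|_{B_D}^2=U^TB_DU,\qquad \|F\|_*^2=F^TB_D^{-1}F .
\end{equation*}
The last two are dual to each other.

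\subsection{Local structure}
\label{sec:local}
Suppose that $X_h$ contains $n$ nonzero functions $\varphi_1,\dots,\varphi_n$ with disjoint supports. This holds for any given $n$ once the mesh is fine enough. We identify these functions with their nodal vectors and scale them so that $\varphi_i^TK_0\varphi_j=\delta_{ij}$.

Given $t_1,\dots,t_n\in[-\theta,\theta]$, let $a_1=-t_i\bar a$ on the support of $\varphi_i$ and $a_1=0$ elsewhere, and let $a_k=0$ for $k\ge2$. We call this admissible coefficient the \emph{test coefficient} with values $t_i$. It satisfies $K_1\varphi_i=-t_iK_0\varphi_i$. Hence, for any matrices $H_k$ and any vector $v$,
\begin{equation}
\Big(\sum_{k=0}^mH_k\otimes K_k\Big)(v\otimes\varphi_i)=\big((H_0-t_iH_1)v\big)\otimes K_0\varphi_i .
\label{local}
\end{equation}
Moreover, $\|\sum_iv_i\otimes\varphi_i\|_{B_D}^2=\|\sum_iv_i\otimes K_0\varphi_i\|_*^2=\sum_i|v_i|^2$.

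\section{Block preconditioners}
\label{sec:prec}

\subsection{Block-diagonal preconditioner}
Let $\nu_p$ be the largest zero of $\psi_{p+1}$. By Gauss quadrature, the extreme eigenvalues of each $G_k$ are $\pm\nu_p$. Using (\ref{admissible}) at each point $x$ gives the known bounds \cite{PE, KP}
\begin{equation}
\lambda B_D\le A\le\Lambda B_D,\qquad \lambda=1-\theta\nu_p,\quad \Lambda=1+\theta\nu_p .
\label{meanbounds}
\end{equation}
Both are attained by a test coefficient with values $\pm\theta$. The worst-case condition number of $B_D$ is therefore
\begin{equation*}
\kappa_p=\Lambda/\lambda\le\kappa,\qquad\text{and}\qquad \lambda=2/(\kappa_p+1).
\end{equation*}
Bruns' inequality \cite[Theorem 6.21.2]{Sz} gives $\pi/(2p+3)<\arccos\nu_p<2\pi/(2p+3)$. Up to absolute constants, $\lambda$ is thus $1-\theta+p^{-2}$ and $\kappa_p$ is $\min(\kappa,p^2)$. After $\ell$ steps with $B_D$, the classical bound $2\rho^\ell$ holds for the relative energy error of CG and for the relative $\|\cdot\|_*$ residual of the minimal residual method.

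\subsection{Block-triangular preconditioners}
The preconditioner $B_T$ of \cite{ZLX} is the lower block triangular part of $A$ for the partition of the degrees into $\{0,\dots,p-1\}$ and $\{p\}$. Its leading block is the Galerkin matrix of degree $p-1$. Splitting that block in the same way, down to degree zero, gives the block Gauss-Seidel preconditioner
\begin{equation*}
B_G=B_D+L .
\end{equation*}
A solve with $B_G$ is a forward sweep with one mean solve per polynomial. The symmetric version with a relaxation parameter $\omega$ is the block SSOR preconditioner
\begin{equation*}
B_\omega=(B_D+\omega L)B_D^{-1}(B_D+\omega L)^T .
\end{equation*}

\subsection{Reweighted preconditioner}
Let $\tilde L$ be obtained from $L$ by replacing each $\beta_n$, $n\ge1$, with
\begin{equation*}
\gamma_n=\frac{\psi_{n-1}(1)}{\psi_n(1)}=\sqrt{\frac{2n-1}{2n+1}} .
\end{equation*}
For $\varepsilon>0$ we define
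\begin{equation*}
B_R=CB_D^{-1}C^T,\qquad C=(1+\varepsilon)B_D+\tilde L .
\end{equation*}
The system $B_RU=F$ is solved in two sweeps, in which terms with indices outside the basis are omitted.
\begin{itemize}
\item For $|\alpha|=0,\dots,p$, solve $(1+\varepsilon)K_0Y_\alpha=F_\alpha-\sum_k\gamma_{\alpha_k}K_kY_{\alpha-e_k}$.
\item For $|\alpha|=p,\dots,0$, solve $(1+\varepsilon)K_0U_\alpha=K_0Y_\alpha-\sum_k\gamma_{\alpha_k+1}K_kU_{\alpha+e_k}$.
\end{itemize}
The cost is that of $B_\omega$, and no new stiffness matrix is assembled.

\section{Convergence analysis}
\label{sec:conv}

In this section we bound the condition number for $B_R$ and the GMRes residuals for $B_G$. We begin with two lemmas. The first explains the choice of $\gamma_n$.

\begin{lemma}
\label{lem:weights}
Let $(g_n)_{n\ge0}$ be a finitely supported real sequence and $\sigma=\pm1$. Put
$$
\hat g_n=g_n+\sigma\gamma_{n+1}g_{n+1},\qquad Q=\sum_n\big(g_n^2+2\sigma\beta_{n+1}g_ng_{n+1}\big).
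$$
Then $\sum_n\hat g_n^2\le2Q$ and $\sum_ng_n\hat g_n\ge\frac34Q$.
\end{lemma}

\begin{proof}
Write $g_n=\sqrt{2n+1}\,v_n$ and $d_n=v_n+\sigma v_{n+1}$. Then $\hat g_n=\sqrt{2n+1}\,d_n$ and
\begin{equation}
Q=\sum_n\big((2n+1)v_n^2+2\sigma(n+1)v_nv_{n+1}\big)=\sum_n(n+1)d_n^2 .
\label{squares}
\end{equation}
This gives the first inequality. Since $\sigma v_nv_{n+1}\le d_n^2/4$, we also have
$$
\sum_ng_n\hat g_n=Q-\sigma\sum_nv_nv_{n+1}\ge Q-\frac14\sum_nd_n^2\ge\frac34Q .
$$
\end{proof}

The second lemma is the matrix form of Carath\'eodory's coefficient inequality.

\begin{lemma}
\label{lem:cara}
Let $\Phi(\zeta)=\sum_j\Phi_j\zeta^j$ be a matrix function, analytic for $|\zeta|<1$, such that $H=\Phi+\Phi^*$ is positive semidefinite there. Then $\|\Phi_j\|\le2\|\Phi_0\|$ for all $j$.
\end{lemma}

\begin{proof}
For $j\ge1$ and $r<1$ we have $r^j\Phi_j=\frac1{2\pi}\int_0^{2\pi}H(re^{i\eta})e^{-ij\eta}\,\mathrm{d}\eta$. The mean of $H$ over this circle is $\Phi_0+\Phi_0^*$. For unit vectors $y,z$, integrate the inequality $|y^*Hz|\le\frac12(y^*Hy+z^*Hz)$ and let $r\to1$.
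\end{proof}

We now prove the main upper bound.

\begin{theorem}
\label{thm:upper}
Let the coefficient be admissible and $0<\varepsilon\le\sqrt{2\lambda}$. Then $3\varepsilon A\le B_R\le8A$ for all $h$, $m$ and $p$. In particular, for $\varepsilon=2/\sqrt{\kappa_p+1}$,
$$
\cond(B_R^{-1}A)\le\frac43\sqrt{\kappa_p+1}.
$$
The choice $\varepsilon=2/\sqrt{\kappa+1}$, which does not depend on $p$, gives the bound $\frac43\sqrt{\kappa+1}$.
\end{theorem}

\begin{proof}
Fix $U$. At a point $x$, let $g=(g_\alpha)$ with $g_\alpha=\nabla u_\alpha(x)$ for $|\alpha|\le p$ and $g_\alpha=0$ otherwise. Write $a_k(x)/\bar a(x)=\sigma_kc_k$ with $\sigma_k=\pm1$ and $c_k\ge0$, and put $c_0=1-\sum_{k\ge1}c_k$. By (\ref{admissible}), the numbers $c_0,\dots,c_m$ are nonnegative with sum one. For $k\ge1$ define
$$
(\mathcal C_kg)_\alpha=g_\alpha+\sigma_k\gamma_{\alpha_k+1}g_{\alpha+e_k},\qquad
Q_k=\sum_\alpha\big(|g_\alpha|^2+2\sigma_k\beta_{\alpha_k+1}\,g_\alpha\cdot g_{\alpha+e_k}\big),
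$$
and let $\mathcal C_0g=g$ and $Q_0=|g|^2$. Apply Lemma \ref{lem:weights} to each Cartesian component of $g$ along each line of multi-indices parallel to $e_k$, and sum. This gives
\begin{equation}
|\mathcal C_kg|^2\le2Q_k,\qquad g\cdot\mathcal C_kg\ge\tfrac34Q_k ,
\label{pointwise}
\end{equation}
and these inequalities hold trivially for $k=0$.

Put $C_0=B_D+\tilde L$. If $V$ is another vector and $g'$ is its family of gradients, then
$$
\|U\|_A^2=\int_D\bar a\sum_{k=0}^mc_kQ_k\,\mathrm{d}x,\qquad
V^TC_0^TU=\int_D\bar a\;g'\cdot\sum_{k=0}^mc_k\,\mathcal C_kg\,\mathrm{d}x .
$$
Taking $V=U$ and using (\ref{pointwise}) gives $U^TC_0^TU\ge\frac34\|U\|_A^2$. Taking the supremum over $\|V\|_{B_D}=1$ and using the convexity of the squared norm gives
$$
\|C_0^TU\|_*^2\le\int_D\bar a\,\Big|\sum_kc_k\,\mathcal C_kg\Big|^2\mathrm{d}x
\le\int_D\bar a\sum_kc_k|\mathcal C_kg|^2\,\mathrm{d}x\le2\|U\|_A^2 .
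$$

Now $C=\varepsilon B_D+C_0$ and $U^TB_RU=\|C^TU\|_*^2$. By (\ref{meanbounds}) and $\varepsilon^2\le2\lambda$,
$$
\|C^TU\|_*\le\varepsilon\|U\|_{B_D}+\sqrt2\,\|U\|_A\le2\sqrt2\,\|U\|_A .
$$
In the other direction,
$$
\|C^TU\|_*\|U\|_{B_D}\ge U^TC^TU\ge\varepsilon\|U\|_{B_D}^2+\tfrac34\|U\|_A^2\ge\sqrt{3\varepsilon}\,\|U\|_{B_D}\|U\|_A .
$$
These two estimates give $3\varepsilon A\le B_R\le8A$.
\end{proof}

\begin{remark}
The mean solves need not be exact. Replace the diagonal blocks of $C$ by a symmetric matrix $P_0$ with $(1+\varepsilon/2)K_0\le P_0\le(1+\varepsilon)K_0$. The last two estimates then give $\frac32\varepsilon A\le B_R\le8A$. A scaled sequence of $O(1+\log\kappa_p)$ uniformly convergent symmetric multigrid V-cycles provides such a $P_0^{-1}$ when $\varepsilon=2/\sqrt{\kappa_p+1}$.
\end{remark}

We turn to the nonsymmetric preconditioner $B_G$. In the next theorem GMRes is preconditioned from the right, starts from zero, is not restarted, and minimizes the residual in the norm $\|\cdot\|_*$.

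\begin{theorem}
\label{thm:gmres}
For every admissible coefficient, all $h$, $m$, $p$ and all $\ell\ge1$, the GMRes iterates $U_\ell$ with preconditioner $B_G$ satisfy
$$
\|F-AU_\ell\|_*\le16\,\rho^{\ell}\,\|F\|_* .
$$
If the load is deterministic, then also $\|F-AU_\ell\|_*\le2(1-\theta^2)^{-1/2}\rho^{2\ell-2}\|F\|_*$.
\end{theorem}

\begin{proof}
Put $E=-B_D^{-1/2}LB_D^{-1/2}$, $J=E+E^T$, $T=E^T(I-E)^{-1}$ and $r=B_D^{-1/2}F$. Then $B_D^{-1/2}AB_G^{-1}B_D^{1/2}=I-T$. Hence $\|F-AU_\ell\|_*\le|\chi(T)r|$ for every real polynomial $\chi$ of degree at most $\ell$ with $\chi(1)=1$.

By (\ref{meanbounds}), $\|J\|\le\theta$. Conjugation by the unitary matrix $\operatorname{diag}(e^{i\eta|\alpha|})\otimes I$ turns $J$ into $e^{i\eta}E+e^{-i\eta}E^T$. Therefore $|y^*Ey|\le\theta/2$ for every complex unit vector $y$. It follows that $\|E\|\le\theta$ and $\|(I-E)^{-1}\|\le2$.

Consider the matrix polynomial
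$$
N(\zeta)=I-E-\zeta(2/\theta-\zeta)E^T .
$$
For $|\zeta|=1$ and a unit vector $y$, write $y^*Ey=\frac\theta2\zeta z$ with $|z|\le1$. Substitution gives
$$
\frac{y^*N(\zeta)y}{1-\theta\zeta}=\frac{1-\operatorname{Re}z}{1-\theta\zeta}+i\operatorname{Im}z ,
$$
which has nonnegative real part. The left side is analytic on the closed unit disk and has positive real part at $\zeta=0$. By the maximum principle its real part is positive for $|\zeta|<1$. So $\Phi(\zeta)=(1-\theta\zeta)N(\zeta)^{-1}$ exists in the open disk and satisfies the hypothesis of Lemma \ref{lem:cara}. Since $\Phi_0=(I-E)^{-1}$, we get $\|\Phi_\ell\|\le4$.

Define polynomials $\chi_\ell$ of degree at most $\ell$ by
$$
\sum_{\ell\ge0}\chi_\ell(s)\zeta^\ell=\frac{1-\theta\zeta}{1-\zeta(2/\theta-\zeta)s}.
$$
Because $N(\zeta)=(I-\zeta(2/\theta-\zeta)T)(I-E)$, we have $\chi_\ell(T)=(I-E)\Phi_\ell$, and so $\|\chi_\ell(T)\|\le8$. At $s=1$ the denominator is $(1-\rho\zeta)(1-\zeta/\rho)$. Partial fractions give
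$$
\chi_\ell(1)=\frac{\rho^{-\ell}+\rho^{\ell+2}}{1+\rho^2}\ge\frac12\rho^{-\ell}.
$$
The choice $\chi=\chi_\ell/\chi_\ell(1)$ proves the first bound.

Now let $r$ be supported in degree zero. Let $\Pi_n$ be the projection onto degree $n$, with $\Pi_{p+1}=0$. For $j\ge1$,
$$
\Pi_nT^jr=E^T\Pi_{n+1}J^{n+2j-1}r .
$$
Indeed, both sides apply to $r$ the sum of all products of $j$ factors $E^T$ and $n+j$ factors $E$ whose leftmost factor is $E^T$. Choose $\chi(s)=sq(s)$, where $q(s^2)$ is the Chebyshev polynomial of degree $2\ell-2$ for $[-\theta,\theta]$, scaled so that $q(1)=1$. Then $\|q(J^2)\|\le2\rho^{2\ell-2}$ and
$$
|\Pi_n\chi(T)r|=|E^T\Pi_{n+1}J^{n+1}q(J^2)r|\le2\theta^n\rho^{2\ell-2}|r| .
$$
Summing the squares over $n$ proves the second bound.
\end{proof}

Since $A$ is block tridiagonal, the nonzero eigenvalues of $T$ are squares of eigenvalues of $J$ \cite{Y}. The spectrum of $AB_G^{-1}$ thus lies in $[1-\theta^2,1]$, and the Chebyshev factor of this interval is $\rho^2$. Theorem \ref{thm:general} below shows that this prediction from the eigenvalues fails for general loads.

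\section{Lower bounds}
\label{sec:lower}

We now show how far the results of Section \ref{sec:conv} can be improved. Throughout, $c>0$ and the constants in $O(\cdot)$ are absolute.

\subsection{Symmetric factorizations}
The first bound allows any factor whose blocks are linear combinations of the stiffness matrices. The weights may be tuned to the problem, and the factor need not be sparse or triangular. With exact mean solves, this class contains $B_D$, $B_R$, block SSOR in any ordering, the Kronecker product preconditioner \cite{U}, and the symmetric sweeps of \cite{SGP, SG, BLY}.

\begin{theorem}
\label{thm:affine}
Let $m,p\ge1$ and $0<\theta<1$, and suppose that $X_h$ contains three nonzero functions with disjoint supports. There is an admissible coefficient with the following property. For all real matrices $H_0,\dots,H_m$ such that $R=\sum_kH_k\otimes K_k$ is nonsingular, the preconditioner $B=RB_D^{-1}R^T$ satisfies
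$$
\cond(B^{-1}A)\ge\frac{(\sqrt{\kappa_p}+1)^2}{4\sqrt{\kappa_p}}>\frac14\sqrt{\kappa_p}.
$$
\end{theorem}

\begin{proof}
The map $t(s)=(1-s)/\nu_p$ takes $[\lambda,\Lambda]$ onto $[-\theta,\theta]$. Put $s_1=\lambda$, $s_2=\sqrt{\lambda\Lambda}$ and $s_3=\Lambda$, and take the test coefficient with values $t(s_i)$. Let $v$ be a unit vector with $G_1v=\nu_pv$, and let $U_i=v\otimes\varphi_i$. By (\ref{local}),
$$
U_i^TAU_i=s_i,\qquad U_i^TBU_i=b(s_i)^2,\qquad\text{where } b(s)=|(H_0-t(s)H_1)^Tv| .
$$
Suppose that $c_1A\le B\le c_2A$. Then $b(s)\le\sqrt{c_2s}$ at $s=\lambda$ and $s=\Lambda$. The function $b$ is the norm of an affine function and hence convex. It therefore lies below the chord:
$$
b(s)\le\sqrt{c_2}\;\frac{s+\sqrt{\lambda\Lambda}}{\sqrt\lambda+\sqrt\Lambda},\qquad\lambda\le s\le\Lambda .
$$
At $s_2$ we obtain $c_1\sqrt{\lambda\Lambda}\le b(s_2)^2\le4c_2\lambda\Lambda/(\sqrt\lambda+\sqrt\Lambda)^2$, which is the claimed bound on $c_2/c_1$.
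\end{proof}

One may instead replace the mean solves by better approximations of the Schur complements in the block $LU$ factorization considered in \cite{ZLX}. For $m=1$ this can reproduce $A$ exactly. For $m\ge2$, no approximation that decouples the polynomials improves the order.

\begin{theorem}
\label{thm:pivots}
Let $m\ge2$, $p\ge1$ and $0<\theta<1$. On every mesh there is an admissible coefficient with the following property. Let $P$ and $Q$ be block diagonal with arbitrary $N_x\times N_x$ blocks, $P$ nonsingular and $Q$ SPD. Then $B=(P+L)Q(P+L)^T$ satisfies
$$
\cond(B^{-1}A)\ge c\sqrt{\kappa_p}.
$$
The same holds with $\tilde L$ in place of $L$.
\end{theorem}

\begin{proof}
For $p<8$ the number $\kappa_p$ is bounded, so let $p\ge8$. Take $a_1=a_2=-\theta\bar a/2$ and $a_k=0$ for $k>2$. Fix a vector $\varphi$ with $\varphi^TK_0\varphi=1$. For complex $v$ and $U=v\otimes\varphi$,
$$
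U^*AU=v^*\big(I-\tfrac\theta2(G_1+G_2)\big)v,\qquad U^*BU=|\mathcal Rv|^2,
$$
where
$$
(\mathcal Rv)_\alpha=v_\alpha y_\alpha+(S_1^Tv+S_2^Tv)_\alpha\,z_\alpha,\qquad
y_\alpha=Q_\alpha^{1/2}P_\alpha^T\varphi,\quad z_\alpha=-\tfrac\theta2Q_\alpha^{1/2}K_0\varphi .
$$
Scale $Q$ so that $\mu A\le B\le A$ with $1/\mu=\cond(B^{-1}A)$. If $v$ is the unit vector at $\alpha+e_1$, then $U^*AU=1$ and $(\mathcal Rv)_\alpha=\beta_{\alpha_1+1}z_\alpha$. Hence $|z_\alpha|\le2$ for $|\alpha|<p$.

Let $N=\lfloor p/4\rfloor$. Put $s_n=\sqrt{2/N}\,\sin(\pi(n-N)/N)$ for $N\le n\le2N$ and $s_n=0$ otherwise. Then $\sum s_n^2=1$ and $\sum s_ns_{n+1}=\cos(\pi/N)$. Let $v_\alpha=s_{\alpha_1}s_{\alpha_2}$ if $\alpha_3=\dots=\alpha_m=0$, and $v_\alpha=0$ otherwise. Since $\beta_n>1/2$, the number $\nu=v^TG_1v=v^TG_2v$ lies in $[\cos(\pi/N),1]$. Using $1-\theta\le\lambda$ and $N^{-2}=O(\lambda)$, we find
$$
|\mathcal Rv|^2\le1-\theta\nu=O(\lambda).
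$$
Put $b_k=S_k^Tv$ for $k=1,2$. We have $\sum(s_{n+1}-s_n)^2=O(N^{-2})$ and $\beta_n=\frac12+O(1/N)$ for $n\ge N$. Hence $|b_k-\frac12v|=O(1/N)$, so $|b_1+b_2|=O(1)$ and $|b_1-b_2|=O(\sqrt\lambda)$.

Now let $v'_\alpha=e^{i\eta(\alpha_1-\alpha_2)}v_\alpha$ with $\eta=\lambda^{1/4}\le1$. The $A$-energy of $v'\otimes\varphi$ is
$$
1-\theta\nu\cos\eta\ge1-\cos\eta\ge\sqrt\lambda/3 .
$$
On the other hand,
$$
e^{-i\eta(\alpha_1-\alpha_2)}(\mathcal Rv')_\alpha-(\mathcal Rv)_\alpha
=\big((\cos\eta-1)(b_1+b_2)+i\sin\eta\,(b_1-b_2)\big)_\alpha\,z_\alpha .
$$
The right side vanishes for $|\alpha|=p$, and its norm over all $\alpha$ is $O(\sqrt\lambda)$. Thus $\mu\sqrt\lambda/3\le|\mathcal Rv'|^2=O(\lambda)$. Since $\lambda\le2/\kappa_p$, this proves the claim. For $\tilde L$, replace $\beta_n$ by $\gamma_n$ in $\mathcal R$ and $b_k$. Then $\gamma_n>1/2$ and $|b_k-v|=O(1/N)$, and the argument is unchanged.
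\end{proof}

The next theorem shows that a relaxation parameter cannot take the place of the weights $\gamma_n$.

\begin{theorem}
\label{thm:ssor}
Let $m=1$, $0<\theta<1$ and $\omega\in\mathbb R$. Let $\mathcal K$ be the supremum of $\cond(B_\omega^{-1}A)$ over all degrees, meshes and admissible coefficients. Then $\mathcal K\ge c\sqrt\kappa\log\kappa$. For $\omega=1$ we have $\mathcal K\ge\kappa/8$.
\end{theorem}

\begin{proof}
Assume $\mathcal K<\infty$. Put $N=(1-\theta)^{-1/2}\ge\sqrt{\kappa/2}$ and $\tau=1-\omega\theta/2$. For $t\in[0,\theta]$ and a finitely supported sequence $g\ne0$, the quotient
$$
q(t,g)=\frac{|(I-\omega tS_1^T)g|^2}{g^T(I-tG_1)g}
$$
does not depend on $p$ once $p$ is large. By (\ref{local}), any two such numbers are Rayleigh quotients of one pair $(B_\omega,A)$. So each is at most $\mathcal K$ times any other, and the same holds for their limits.

Taking for $g$ the indicator of $[n,2n]$ and letting $n\to\infty$ gives the limits
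$$
q(t)=\frac{(1-\omega t/2)^2}{1-t},\qquad q(0)=1,\qquad q(\theta)=\tau^2N^2 .
$$
Since $q(0)=1$, the function $q$ cannot vanish on $[0,\theta]$, so $\tau>0$. If $\tau\ge1/2$, then $\mathcal K\ge N^2/4\ge\kappa/8$. This settles that case, which includes $\omega=1$.

Let $\tau<1/2$. Since $\mathcal K\ge1$, we may assume that $N$ is large. At $t=\theta(1-\tau)$ we have $0\le1-\omega t/2\le2\tau$ and $1-t\ge\tau$, so $q(t)\le4\tau$. Hence $\mathcal K\ge\tau N^2/4$, which proves the claim if $\tau\ge(\log N)/N$.

Otherwise take $g_n=\sqrt{2n+1}\,v_n$ with $v_n=\max\{\log(N/(n+1)),0\}$. Then $|g|^2=O(N^2)$ and $\sum(n+1)(v_n-v_{n+1})^2=O(\log N)$. By (\ref{squares}) with $\sigma=-1$,
$$
g^T(I-\theta G_1)g=N^{-2}|g|^2+\theta\sum_n(n+1)(v_n-v_{n+1})^2=O(\log N).
$$
The $n$th entry of $(I-\omega\theta S_1^T)g$ is
$$
\sqrt{2n+1}\,(v_n-v_{n+1})+\tau\sqrt{2n+1}\,v_{n+1}-(1-\tau)\frac{v_{n+1}}{\sqrt{2n+1}} .
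$$
The first two sequences have norms $O(\log^{1/2}N)$ and $O(\tau N)=O(\log N)$. The third has norm at least a constant times $\log^{3/2}N$, because $v_{n+1}\ge\frac12\log N$ for $n+2\le\sqrt N$. So $q(\theta,g)$ is at least a constant times $\log^2N$. Finally, $\mathcal K\ge q(\theta,g)/(4\tau)$, which is at least a constant times $N\log N$.
\end{proof}

\subsection{Forward sweeps}
By an \emph{$\ell$-step method} with nonsingular preconditioners $M_1,\dots,M_\ell$ we mean any process that computes
$$
Z_j=M_j^{-1}V_j,\qquad V_j\in\operatorname{span}\{F,AZ_1,\dots,AZ_{j-1}\},
$$
and returns $U_\ell\in\operatorname{span}\{Z_1,\dots,Z_\ell\}$. All choices may depend on the data. With a zero initial guess, this covers stationary iterations, GPCG, and full, restarted or flexible GMRes.

\begin{theorem}
\label{thm:general}
Let $\ell,w\ge1$ and $a=\bar a\,(1-\theta\xi_1)$ with $0<\theta<1$. For all sufficiently large $p$ and every mesh there is a right-hand side $F\ne0$ with the following property. Suppose that each $M_j$ is block lower triangular, with arbitrary blocks, for a partition of the degrees into groups of at most $w$ consecutive values. Then every $\ell$-step method satisfies
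$$
\|F-AU_\ell\|_*\ge\rho^{\ell w}\|F\|_* .
$$
\end{theorem}

\begin{proof}
Let $\delta_0$ be the unit vector of degree zero and $y=(I-\theta G_1)^{-1}\delta_0$. The vector $y$ is supported on the indices $ne_1$, and we write $y_n$ for its entries. Let $y'$ be obtained from $y$ by setting the entries with $n<\ell w$ to zero. Fix $\varphi$ with $\varphi^TK_0\varphi=1$, and put $F=y'\otimes K_0\varphi$ and $Y=y\otimes\varphi$.

A solve with $M_j$ lowers the smallest degree present in a vector by at most $w-1$. A product with $A$ lowers it by at most one. By induction, $Z_j$ vanishes in all degrees up to $(\ell-j)w$, and so $U_\ell$ vanishes in degree zero. Since $AY=\delta_0\otimes K_0\varphi$, we get $Y^TAU_\ell=0$ and
$$
|y'|^2=Y^T(F-AU_\ell)\le|y|\,\|F-AU_\ell\|_* .
$$
As $\|F\|_*=|y'|$, it remains to show that $|y'|\ge\rho^{\ell w}|y|$ for large $p$.

By the Neumann series, $y$ converges in norm as $p\to\infty$ to a positive square summable sequence, which we again call $y$. For $n\ge1$ this limit satisfies
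\begin{equation}
y_n=\theta(\beta_ny_{n-1}+\beta_{n+1}y_{n+1}),\qquad\text{so}\qquad
\frac{y_{n-1}}{y_n}+\frac{y_{n+1}}{y_n}<\frac2\theta=\frac1\rho+\rho .
\label{ratios}
\end{equation}
Let $r=\inf_ny_n/y_{n-1}$. By (\ref{ratios}), $r>0$ and $1/r+r\le1/\rho+\rho$, so $r\ge\rho$. Inserting this into (\ref{ratios}) gives $y_n>\rho y_{n-1}$ for every $n\ge1$. Hence $|y'|>\rho^{\ell w}|y|$ holds in the limit, and therefore for all large $p$.
\end{proof}

For $w=1$, Theorems \ref{thm:gmres} and \ref{thm:general} place the worst-case relative residual of GMRes with $B_G$, over all $h$, $m$ and $p$, between $\rho^\ell$ and $16\rho^\ell$. They also show that no other preconditioner that is lower triangular by degree has a smaller factor. A factor bounded away from one for all $p$ and $\kappa$ requires groups of at least a constant times $\sqrt\kappa$ degrees. The two-level preconditioner $B_T$ escapes the bound because its leading group contains $p$ degrees.

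The load in Theorem \ref{thm:general} has high stochastic degree. Our last theorem treats deterministic loads, which are the ones considered in \cite{ZLX}, and forward sweeps of mean solves with arbitrary weights.

\begin{theorem}
\label{thm:deterministic}
Let $m=1$, $\ell\ge1$ and $0<\theta<1$. For all sufficiently large $p$ and sufficiently fine meshes there are an admissible coefficient and a nonzero deterministic load with the following property. Suppose that $M_j=\Delta_j\otimes K_0+H_j\otimes K_1$, where $\Delta_j$ is diagonal and nonsingular and $H_j$ vanishes outside its first subdiagonal. Then every $\ell$-step method satisfies
$$
\|F-AU_\ell\|_*\ge\frac{1-\theta}{2\ell+1}\,\rho^{2\ell}\,\|F\|_* .
$$
\end{theorem}

\begin{proof}
Let $N\ge2\ell$ and $\eta_i=(i-\frac12)\pi/N$ for $i=1,\dots,N$. Take the test coefficient with values $t_i=\theta\cos\eta_i$, and let $F=\delta_0\otimes\sum_iK_0\varphi_i$. This is the load vector of some $f\in X_h$, and $\|F\|_*^2=N$.

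By (\ref{local}), $A$ and $M_j$ act on the $i$th component as $I-t_iG_1$ and $\Delta_j-t_iH_j$. Say that a vector polynomial in $t$ has order $s$ if, for each $n$, its $n$th entry has degree at most $n+s$. Multiplication by $I-tG_1$ raises the order by at most two. Forward substitution with $\Delta_j-tH_j$ preserves it. Since $\delta_0$ has order zero, induction gives $U_\ell=\sum_iz(t_i)\otimes\varphi_i$ with $z$ of order $2\ell-2$. In particular, $z_0$ has degree at most $2\ell-2$.

The exact solution is $U=\sum_iy(t_i)\otimes\varphi_i$ with $y(t)=(I-tG_1)^{-1}\delta_0$. By (\ref{meanbounds}), $\|F-AU_\ell\|_*\ge(1-\theta)\|U-U_\ell\|_{B_D}$. Gauss-Chebyshev quadrature gives $\sum_iz_0(t_i)\cos2\ell\eta_i=0$. Therefore
$$
\frac{\|F-AU_\ell\|_*}{(1-\theta)\|F\|_*}\ge\Big(\frac1N\sum_i|y_0(t_i)-z_0(t_i)|^2\Big)^{1/2}\ge\frac1N\sum_iy_0(t_i)\cos2\ell\eta_i .
$$
The last sum does not depend on the method. As $p\to\infty$, the Neumann series shows that $y_0(t)\to\frac12\int_{-1}^1(1-t\xi)^{-1}\mathrm{d}\xi$ uniformly on $[-\theta,\theta]$. So, as $N,p\to\infty$, the sum tends to
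$$
\int_0^1\frac1\pi\int_0^\pi\frac{\cos2\ell\eta}{1-\theta\xi\cos\eta}\,\mathrm{d}\eta\,\mathrm{d}\xi
=\frac2\theta\int_0^\rho\frac{r^{2\ell}}{1+r^2}\,\mathrm{d}r>\frac{\rho^{2\ell}}{2\ell+1}.
$$
Here we substituted $\theta\xi=2r/(1+r^2)$, for which the inner mean over $\eta$ equals $r^{2\ell}(1+r^2)/(1-r^2)$ and is even in $\xi$. The inequality is strict, so the claim holds for all large $N$ and $p$.
\end{proof}

\section{Conclusions}
We have studied block triangular sweeps for uniformly elliptic affine coefficients with independent uniform random variables. In the worst case over meshes and degrees, forward sweeps of mean solves do not improve the classical mean-based convergence factor for general loads, and at best square it for deterministic loads. A forward and a backward sweep with the weights $\gamma_n$ lower the worst-case condition number from $\kappa_p$ to at most $\frac43\sqrt{\kappa_p+1}$. This order is the best possible in the two classes of symmetric factorizations of Theorems \ref{thm:affine} and \ref{thm:pivots}. Those two lower bounds concern condition numbers and do not bound CG iteration counts from below. We have not determined the optimal asymptotic constant, which lies between $1/4$ and $4/3$ for sweeps of mean solves. We have also not tested numerically at what contrast the reweighting begins to pay off.

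\end{document}
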